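# Exactness and Bounding Properties of the D/G/1 Model for Packet Transmission over I.I.D. Block Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low SNR (signal-to-noise ratio), the service provided by a block Rayleigh fading channel is approximately memoryless. Dong and Fan used this to reduce packet transmission to a $D/G/1$ queue with independent service times. This paper asks what their Markov chain says about channels that are not memoryless. One packet of fixed size arrives in each block. The block services are i.i.d., with a density, a finite mean, and a distribution function strictly between 0 and 1 on $(0,\infty)$.

With an infinite buffer, the queue length at departures is shown to be Markov only when the block service is exponential. For Rayleigh fading at any positive SNR, no finite number of auxiliary phases and no finite memory restores the Markov property. The chain nevertheless gives guaranteed bounds when the block service has an increasing failure rate, as it does at every SNR for Rayleigh, Rician, Nakagami-$m$ ($m\ge1$) and i.i.d. Rayleigh MIMO channels. Two choices of its service time law bracket every stationary queue length tail probability below the ergodic capacity. They also bracket the overflow probability for every buffer size and every load. The factor by which the upper chain overestimates the mean delay near capacity is found exactly. For Rayleigh fading at SNR $\rho$, it is $1+2(1-1/e)\rho+O(\rho^2)$ at low SNR and is asymptotic to about $0.598\ln\rho$ at high SNR.

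## I. Introduction

Shannon's capacity theorem [1] allows a Gaussian channel to be treated as a pipe of constant rate. A packet then needs a fixed transmission time, whatever happened to earlier packets. A fading channel behaves differently. One good block may carry the end of one packet and the start of the next, so the transmission times of successive packets are random and, in general, dependent.

### A. Physical layer evaluations: capacity and block service

Ergodic capacity [2] and outage capacity [3] summarize the law of the service in one block by its mean and by a quantile. The mean decides whether a buffered link is stable. Neither quantity determines the delay or the fraction of packets lost, which depend on how the service accumulates over successive blocks.

### B. Cross layer evaluations: queueing models and comparisons

The buffered fading link was studied by Berry and Gallager [4]. Effective capacity [5] describes the decay rate of its queue. Tail bounds are available from network calculus [6] and from the exact queue dynamics [7]. If every packet must start at a block boundary, as in many HARQ models [8], the service times are independent by construction, but the rest of each packet's last block is wasted.

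Dong and Fan [9] found that independence can hold without this waste. When the block service is exponential, the unused part of a block is distributed as a new block. The service times are then i.i.d. Poisson variables, and the queue length at departures is a Markov chain with explicit tail and overflow probabilities. They remark that the argument fails at higher SNR and for other fading laws.

This leaves a natural question. *If the same chain is used for another channel, can it be exact, and if not, on which side does it err?*

The closest earlier results are of three kinds.

1. The Poisson process has classical characterizations among renewal processes, for example [10], [11]. These use information at all times. Here the renewal process is seen only through a queue with one packet size.
2. More variable *independent* inputs give longer queues and larger losses [12]–[14].
3. Dependent inputs are usually compared through association or the supermodular order [12], [15], which Sun and Jiang [16] apply to wireless channels. Renewal processes with *decreasing* failure rate are associated [17]. The channels considered here have increasing failure rate, and their service times can be positively correlated at some lags (Remark 2). They are therefore not dominated by independent service times in the supermodular order.

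To our knowledge, neither the exactness question nor the direction of the error has been settled.

### C. Overview of this paper

Under the assumptions of Section II, the contributions are as follows.

*a)* With an infinite buffer, a Markov model with $d$ auxiliary phases can be exact only if the Laplace transform of the block service is rational of degree at most $d$. For Rayleigh fading at positive SNR, no model with finitely many phases and finite memory is exact (Theorem 1).

*b)* For increasing failure rate and load below one, the true stationary queue length lies between two $D/G/1$ chains in the usual stochastic order. The closed form of [9] at the same load lies above both (Theorem 2).

*c)* For increasing failure rate, the error factor of the upper chain near capacity is determined, with its asymptotics for Rayleigh fading (Theorem 3).

*d)* For increasing failure rate, the same chains bracket the overflow probability for every buffer size and load (Theorem 4).

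In *b)* and *d)*, the new step is the upper bound on the true queue. The other inequalities follow familiar lines [12]–[14], [18], and are proved for completeness.

Section II gives the system model. Section III formulates the chains and treats exactness. Sections IV and V treat infinite and finite buffers. Section VI gives an example and Section VII concludes.

## II. System Model

Block $n$ can carry $s_n$ nats. Throughout, the $s_n$ are i.i.d. with distribution function $F$, density $f$ and finite mean $\nu$, and
$$0<F(x)<1\qquad\text{for all }x>0 .$$
Write $\bar F=1-F$, $S_n=s_1+\dots+s_n$ and
$$F_e(x)=\frac1\nu\int_0^x\bar F(y)\,dy .$$

A packet of $\ell$ nats arrives at the start of each block, so the load is $\theta=\ell/\nu$. It is admitted if it finds at most $K$ packets, counting a partly sent one. Otherwise the whole packet is lost. Here $0\le K\le\infty$. The buffer starts empty and is served in FIFO order. Service that finds the buffer empty is wasted.

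Let $a_n$ be the number of packets admitted up to block $n$, and $w_n$ the number of nats sent by its end. With $a_0=w_0=0$,
$$a_n=\min\{a_{n-1}+1,\ \lfloor w_{n-1}/\ell\rfloor+K+1\},\qquad w_n=\min\{w_{n-1}+s_n,\ \ell a_n\}. \tag{1}$$

The law $F$ has *increasing failure rate* (IFR) if $\ln\bar F$ is concave. Then $\ln \bar F_e$ is also concave, because tail integrals of log-concave functions are log-concave [19]. Both functions vanish at zero, so
$$\bar F(x+y)\le\bar F(x)\bar F(y),\qquad \bar F_e(x+y)\le\bar F_e(x)\bar F_e(y). \tag{2}$$
Integrating the first inequality over $y$ gives $F\le F_e$. Equality at one $x>0$ would force $\bar F(x+y)=\bar F(x)\bar F(y)$ for all $y$, and the concave function $\ln\bar F$ would be linear. Hence
$$F(x)<F_e(x)\quad\text{for all }x>0,\quad\text{if $F$ is IFR and not exponential.} \tag{3}$$

**Proposition 1.** For every $\rho>0$, the following block services are IFR and have all exponential moments:

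1. $\ln(1+\rho\gamma)$, where $\gamma$ is the power gain of Rayleigh, Rician or Nakagami-$m$ fading with $m\ge1$;
2. $\ln\det(I+\rho GG^*)$, where the matrix $G$ has i.i.d. standard complex Gaussian entries.

*Proof.* A log-concave density is IFR. The Rayleigh and Nakagami gains have gamma densities of shape at least one, which are log-concave. Up to scaling, the Rician gain has density proportional to $e^{-x}I_0(2\sqrt{\kappa x})$. The Bessel factor is a product of terms $1+x/x_i$ with $x_i>0$, so this density is log-concave too. Composing the concave decreasing function $\ln\Pr\{\gamma>\cdot\}$ with the convex function $(e^x-1)/\rho$ proves the first case.

In the second case, let $\lambda_i$ be the ordered nonzero eigenvalues of $GG^*$ and put $y_i=\ln(1+\rho\lambda_i)$. By the Wishart density [20], the $y_i$ have joint density proportional to
$$\prod_i(e^{y_i}-1)^{b}\exp(y_i-e^{y_i}/\rho)\prod_{i<j}(e^{y_i}-e^{y_j})^2$$
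on $y_1>y_2>\dots>0$, for some integer $b\ge0$. This is log-concave because $\ln(e^t-1)$ is concave. Marginals of log-concave densities are log-concave [19], so $\sum_i y_i$ is IFR.

In both cases $e^{s_n}$ is a polynomial in variables with finite moments of all orders. ∎

Multiplying the service by the bandwidth and the block length preserves both properties.

## III. Queueing Model Formulation

### A. The service time of each packet

As in [9], the *service time* $T_j$ of the $j$-th admitted packet is the number of block boundaries crossed during its transmission. Let $L_j$ be the number of packets it leaves behind, with $L_0=0$. Each boundary brings one arrival, and almost surely no block is exhausted exactly at the end of a packet. Hence, for every $F$,
$$Y_j=(L_{j-1}-1)^++T_j,\qquad L_j=\min\{K,Y_j\}. \tag{4}$$
The number of packets lost before the $m$-th departure is
$$\Lambda_m=\sum_{j\le m}(Y_j-K)^+ .$$

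It helps to mark the block boundaries on the axis of transmitted data. During a busy period they form a renewal process with gaps $s_n$, and the $T_j$ are its counts in consecutive cells of length $\ell$. When the buffer empties, the process starts afresh.

For $K=\infty$, packet $j$ leaves in block $j+L_j$. Thus $L_j$ is also its delay in complete blocks. We have $L_j>k$ exactly when the backlog after block $j+k$ exceeds $k\ell$. The backlog after block $n$ has the law of $\max_{0\le i\le n}(i\ell-S_i)$. For $\theta<1$, therefore, $L_j$ converges in law to a variable $L$ with
$$\varphi_k:=\Pr\{L>k\}=\Pr\{M>k\ell\},\qquad M=\sup_{i\ge0}(i\ell-S_i). \tag{5}$$

### B. The Markov chain models

A *$D/G/1$ chain* is the recursion (4) driven by i.i.d. copies of a variable $T$. Three choices are natural.

- The **fresh chain** uses $T^{\rm f}=\max\{n:S_n\le\ell\}$. This is the prescription of [9], applied to a general $F$.
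- The **equilibrium chain** uses the count $T^{\rm e}$ of a stationary renewal process with gap law $F$ in a cell of length $\ell$. Its mean is $\theta$.
- The **Poisson chain** uses a Poisson variable $T^{\rm P}$ of mean $\theta$. This is the chain solved in [9].

The three coincide when $F$ is exponential. The first point of the stationary process has law $F_e$, so $\Pr\{T^{\rm e}\ge k\}=(F_e*F^{*(k-1)})(\ell)$ for $k\ge1$. Summing gives
$$\mathsf E(T^{\rm e}-k)^+=\frac1\nu\,\mathsf E(\ell-S_k)^+,\qquad k\ge0. \tag{6}$$
All three service times have finite moments of every order. Superscripts f, e and P will mark the quantities of each chain.

Consider a chain with $K=\infty$ and $\mathsf ET<1$. Put $\psi(k)=\mathsf E(T-k)^+$ for $k\ge0$, and $\psi(k)=\mathsf ET$ for $k<0$. Let $L^T$ be the stationary queue length, $\varphi^T_k=\Pr\{L^T>k\}$ and $W=(L^T-1)^+$. Then $L^T$ has the law of $W+T$ with independent terms, and $\mathbf 1\{L^T>k\}=(L^T-k)^+-(W-k)^+$. Hence
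$$\varphi^T_k=\mathsf E\,\psi(k-W)=\psi(k)+\sum_{i=1}^k\Pr\{T>k-i\}\,\varphi^T_i . \tag{7}$$
The second equality is summation by parts, and holds for any nonnegative integer variable in place of $L^T$. The coefficient of $\varphi_k^T$ on the right is at most $\Pr\{T>0\}<1$. So (7) determines the tails recursively. Induction on $k$ also shows that, for any nonnegative integer variable $Z$,
$$\Pr\{Z>k\}\le\mathsf E\,\psi\big(k-(Z-1)^+\big)\ \ \forall k\ge0\quad\Longrightarrow\quad\Pr\{Z>k\}\le\varphi_k^T\ \ \forall k\ge0. \tag{8}$$
Summing (7) over $k$ gives the usual mean formula
$$\mathsf EL^T=\mathsf ET+\frac{\mathsf E[T(T-1)]}{2(1-\mathsf ET)}. \tag{9}$$

### C. When is a Markov chain exact?

One might try to repair the chain by adding a phase variable, or by remembering a few earlier queue lengths.

**Definition 1.** The queue has a *Markov representation with $d$ phases and memory $r$* if there are random variables $J_j\in\{1,\dots,d\}$ such that $(L_{j-r},\dots,L_j,J_j)$, $j\ge1$, is a Markov chain. Here $L_j=0$ for $j\le0$. The transition probabilities may depend arbitrarily on $j$ and on the queue lengths.

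**Theorem 1.** Let $K=\infty$ and fix any $\ell>0$. If the queue has a Markov representation with $d$ phases and memory $r$, then
$$\hat F_r(\alpha)=\int_{r\ell}^\infty e^{-\alpha(x-r\ell)}f(x)\,dx$$
is a ratio of two polynomials of degree at most $d$. In particular:

1. $(L_j)$ is a Markov chain if and only if $F$ is exponential.
2. If $F$ has all exponential moments, there is no representation for any $d$ and $r$. This covers every channel in Proposition 1, at every $\rho>0$.
3. If $F$ is a gamma law of shape $m$, a representation with memory zero exists if and only if $m$ is an integer. The least number of phases is then $m$.

*Proof.* See Appendix A. ∎

The gamma laws in part 3 are the low SNR limits of Nakagami-$m$ fading. Part 2 shows that the exact Rayleigh model of [9] exists only in the low SNR limit.

## IV. Queue Length Distribution and Delay Analysis

### A. Comparison of service times

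We use one intermediate system. Let $\tilde T_j$ be the count of a single stationary renewal process, with gap law $F$, in the cell $((j-1)\ell,j\ell]$. The *carry-over system* is (4) driven by this dependent sequence. Its quantities carry a tilde.

**Lemma 1.** Increasing any of the $s_n$ in (1) cannot increase $\Lambda_m$ when $K<\infty$, or $L_m$ when $K=\infty$.

*Proof.* By induction, $a_n$ and $w_n$ are nondecreasing in all the services. If $K=\infty$, then $L_m=\min\{n:w_n\ge m\ell\}-m$.

Let $K<\infty$. A loss occurs only when admissions exceed departures by $K+1$. So the losses before the $m$-th departure are exactly those before admission number $m+K+1$. Therefore
$$\Lambda_m=\min\{n:a_n\ge m+K+1\}-(m+K+1).$$
Both expressions have the claimed monotonicity. ∎

**Lemma 2.** If $F$ is IFR, the systems can be coupled so that, for all $m$,
$$\Lambda^{\rm f}_m\le\Lambda_m\le\tilde\Lambda_m\quad(K<\infty),\qquad L_m^{\rm f}\le L_m\le\tilde L_m\quad(K=\infty).$$

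*Proof.* We realize both auxiliary systems by (1), with modified block services. In each system, the service of block $n$ is generated from its conditional law by the quantile transform of a common uniform variable $U_n$. The $U_n$ are independent.

For the fresh chain, replace the rest of the current block by a new draw from $F$ whenever a packet is completed. The service times are then i.i.d. copies of $T^{\rm f}$. Suppose the first packet in the buffer has $b$ unsent nats at the start of a block. The total service available in that block has tail $\bar F(x)$ for $x<b$, and tail
$$\bar F(b)\,\bar F(\ell)^i\,\bar F(x-b-i\ell)\qquad\text{for }b+i\ell\le x<b+(i+1)\ell .$$
By (2), this is at least $\bar F(x)$. The modified service is therefore at least $s_n$.

For the carry-over system, reveal the stationary renewal process along the data axis. At the start of block $n$, it is known up to $w_{n-1}$. Let $A_n$ be the distance from $w_{n-1}$ back to the last point, and take the distance to the next point as the service. Its conditional tail is $\bar F(A_n+x)/\bar F(A_n)\le\bar F(x)$, so it is at most $s_n$.

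If the buffer empties before that point is reached, record only that $(w_{n-1},w_n]$ contains no point. The remaining distance is drawn in the next block from its conditional law. The age of a renewal process is Markov, so this procedure generates the stationary process. The boundaries crossed by packet $j$ are exactly the points in its cell, so its service time is $\tilde T_j$.

Lemma 1 completes the proof. ∎

The next lemma rests on the negative dependence between the age and the residual life, a known property of Schur-constant laws [21].

**Lemma 3.** Let $F$ be IFR, and consider the stationary renewal process. Let $W$ be an integrable, nonnegative, integer-valued, nondecreasing function of its counts in finitely many intervals with right endpoint $x$. Let $T$ be the count in an interval with left endpoint $x$, and let $T'$ be a copy of $T$ independent of $W$. For every convex $V$ on the nonnegative integers with bounded increments,
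$$\mathsf EV(W+T)\le\mathsf EV(W+T'). \tag{10}$$
Moreover,
$$\mathsf EV(T^{\rm e})\le\mathsf EV(T^{\rm P}). \tag{11}$$

*Proof.* Let $A$ and $B$ be the distances from $x$ to the nearest points on its left and right. Then $\Pr\{A>a,B>b\}=\bar F_e(a+b)$. The further gaps on the two sides are i.i.d. and independent of $(A,B)$ [22]. By (2),
$$\Pr\{A\le a,B\le b\}\le\Pr\{A\le a\}\Pr\{B\le b\}.$$

Given the further gaps on the left, $W$ is nonincreasing in $A$. Given those on the right, $T$ is nonincreasing in $B$. Apply the last inequality conditionally, and then average over these two independent sequences of gaps. This gives
$$\Pr\{W>i,T>k\}\le\Pr\{W>i\}\Pr\{T>k\}.$$
With $\Delta^2V(n)=V(n+2)-2V(n+1)+V(n)\ge0$, we have
$$V(w+t)=V(w)+V(t)-V(0)+\sum_{i,k\ge0}\Delta^2V(i+k)\,\mathbf 1\{w>i,\ t>k\}.$$
Taking expectations proves (10).

For (11), split a cell into $n$ equal parts and apply (10) from right to left. This replaces $T^{\rm e}$ by a sum of $n$ i.i.d. counts, without decreasing the expectation of $V$. Each count has mean $\theta/n$ and is nonzero with probability $F_e(\ell/n)=\theta/n+o(1/n)$. The sum thus converges in law to $T^{\rm P}$. It has the same mean as $T^{\rm P}$, so it is uniformly integrable, and the expectations of $V$ converge. ∎

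**Remark 1.** Taking $W$ to be a single count and $V(y)=(1-y)^+$ in (10) gives the second inequality in (2). That inequality is therefore exactly the condition for (10).

**Remark 2.** Lemma 3 does not say that the service times are negatively correlated at every lag. Take Rayleigh fading with $\theta=1/2$ and let $\rho\to\infty$. Then $s_n/\nu\to1$ in mean, and the rescaled renewal process tends to a uniformly shifted lattice. In the limit, $\tilde T_1=\tilde T_3$ is a fair Bernoulli variable. By Fatou's lemma, $\liminf\operatorname{Cov}(\tilde T_1,\tilde T_3)\ge1/4$. The comparison works because the queue length is monotone in counts that all end at the same point.

### B. The stationary queue length at the departure epochs

**Theorem 2.** Let $F$ be IFR, $K=\infty$ and $\theta<1$. For every $k\ge0$,
$$\varphi_k^{\rm f}\ \le\ \varphi_k\ \le\ \varphi_k^{\rm e}\ \le\ \varphi_k^{\rm P}. \tag{12}$$
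Unless $F$ is exponential, the middle inequality is strict for every $k$.

*Proof.* Since $F\le F_e$, we have $\mathsf ET^{\rm f}\le\theta<1$, so all three chains are stable. The first inequality follows from Lemma 2.

For the second, iterate (4) to get
$$\tilde L_j=\max_{1\le m\le j}\big(\tilde T_m+\dots+\tilde T_j-(j-m)\big). \tag{13}$$
Thus $W_j=(\tilde L_j-1)^+$ satisfies the hypothesis of Lemma 3 at $x=j\ell$. By stationarity, $\tilde L_j$ and $W_j$ are stochastically nondecreasing in $j$. Let $T'$ be an independent copy of $T^{\rm e}$. Then
$$
\begin{aligned}
\Pr\{\tilde L_j>k\}&=\mathsf E(W_{j-1}+\tilde T_j-k)^+-\mathsf E(W_j-k)^+\\
&\overset{(a)}{\le}\mathsf E(W_{j-1}+T'-k)^+-\mathsf E(W_{j-1}-k)^+\\
&=\mathsf E\,\psi^{\rm e}(k-W_{j-1})\\
&\overset{(b)}{\le}\mathsf E\,\psi^{\rm e}(k-W_j).
\end{aligned}
$$
Step (a) uses (10) and the monotonicity in $j$. Step (b) holds because $\psi^{\rm e}$ is nonincreasing. By (8), $\Pr\{\tilde L_j>k\}\le\varphi_k^{\rm e}$ for every $j$. Lemma 2 now gives $\varphi_k\le\varphi^{\rm e}_k$.

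By (11), $\psi^{\rm e}\le\psi^{\rm P}$. Equations (7) and (8) then give the third inequality.

For strictness, condition on $s_1$ in (5) to obtain
$$\varphi_k=\mathsf E\,F\big(M-(k-1)\ell\big).$$
Looking backward from $j\ell$, the points of the stationary process lie at distances $A,\ A+S_1',\ A+S_2',\dots$. Here $A$ has law $F_e$, and $(S_i')$ is an independent copy of $(S_i)$. As $j\to\infty$, (13) shows that $\Pr\{\tilde L_j>k\}$ tends to the probability that $A+S'_{n-1}\le(n-k)\ell$ for some $n\ge1$. This probability is
$$\mathsf E\,F_e\big(M-(k-1)\ell\big),$$
and it is at most $\varphi_k^{\rm e}$. The variable $M$ is unbounded, since $F(x)>0$ for all $x>0$. If $F$ is not exponential, (3) therefore gives $\varphi_k<\varphi_k^{\rm e}$. ∎

**Discussion 1: Other traffic.** A weaker comparison holds for any fixed packet sizes and any fixed arrival blocks $n_1\le n_2\le\cdots$. Let $F$ be IFR and $K=\infty$. Packet $j$ leaves in block $D_j=\max(n_j,D_{j-1})+T_j$, where $D_0=0$. Let $D_j^{\rm e}$ be the same quantity with independent equilibrium service times for the given sizes. Then
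$$\mathsf E(D_j-x)^+\le\mathsf E(D_j^{\rm e}-x)^+\qquad\text{for all $j$ and }x .$$

Indeed, the carry-over coupling of Lemma 2 applies unchanged, and gives
$$D_j\le\tilde D_j=\max_{m\le j}\,(n_m+\tilde T_m+\dots+\tilde T_j).$$
Replace $\tilde T_j,\tilde T_{j-1},\dots,\tilde T_2$ by independent copies, in this order. When $\tilde T_i$ is reached, the expectation has the form $\mathsf EV(\max(n_i,\tilde D_{i-1})+\tilde T_i)$, with $V$ convex and of bounded increments. By (10), the replacement cannot decrease it.

### C. Packet delay near capacity

**Theorem 3.** Let $F$ be IFR and $K=\infty$, and let $\ell\uparrow\nu$. Then
$$\frac{\mathsf EL^{\rm e}}{\mathsf EL}\to\Gamma^{\rm e}=\frac{2\nu\sum_{k\ge1}\mathsf E(\nu-S_k)^+}{\operatorname{Var}s_1},\qquad
\frac{\mathsf EL^{\rm P}}{\mathsf EL}\to\Gamma^{\rm P}=\frac{\nu^2}{\operatorname{Var}s_1}. \tag{14}$$
If $F$ is not exponential, $\mathsf EL^{\rm f}$ stays bounded while $\mathsf EL\to\infty$.

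For Rayleigh fading with average SNR $\rho$,
$$\Gamma^{\rm e}=1+2(1-e^{-1})\rho+O(\rho^2),\qquad\Gamma^{\rm P}=1+2\rho+O(\rho^2)\qquad(\rho\to0),$$
$$\Gamma^{\rm e}\sim c\ln\rho,\qquad\Gamma^{\rm P}\sim\frac{6}{\pi^2}\ln^2\rho\qquad(\rho\to\infty).$$
Here $c=\frac{12}{\pi^2}\int_{e^{-\gamma_0}}^\infty e^{-x}\frac{dx}x\approx0.598$, and $\gamma_0$ is Euler's constant.

*Proof.* See Appendix B. ∎

The choice of service time law therefore matters. For a non-exponential IFR channel, the fresh chain predicts a finite delay at the ergodic capacity itself. The equilibrium chain has the correct stability threshold and errs on the safe side, although it becomes loose at high SNR.

**Remark 3.** Some condition on $F$ is needed for this direction of error. Let $F$ be a mixture of two different exponential laws, and put $v=\operatorname{Var}s_1/\nu^2>1$. Its renewal function is $x/\nu+\frac12(v-1)(1-e^{-bx})$ for some $b>0$. The proof of (14) still applies and gives $\Gamma^{\rm e}<1$. The equilibrium chain then underestimates the delay near capacity.

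## V. Queueing Model Analysis: Finite-Buffer Case

Let $K<\infty$. The true system regenerates whenever it empties. Its cycle lengths have geometric tails, because any block with $s_n>(K+1)\ell$ empties it. By the renewal reward theorem, $\lambda=\lim_m\mathsf E\Lambda_m/m$ exists, and the long-run fraction of packets lost is
$$P_K=\frac{\lambda}{1+\lambda}.$$
Define $P_K^T$ in the same way for a chain with service time $T$.

When $\mathsf ET<1$, this quantity has the form given in [9]. The balance equations of the states $0,\dots,K-1$ do not depend on $K$. Hence the finite chain is empty with probability $\pi_0=(1-\mathsf ET)/(1-\varphi_K^T)$. Taking means in (4) gives $\lambda=\mathsf ET-1+\pi_0$, and so
$$P_K^T=\frac{(1-\mathsf ET)\,\varphi^T_K}{1-\mathsf ET\,\varphi_K^T}. \tag{15}$$

**Theorem 4.** Let $F$ be IFR. For every finite $K\ge0$, every $\theta>0$ and every $m\ge1$,
$$\mathsf E\Lambda_m^{\rm f}\le\mathsf E\Lambda_m\le\mathsf E\Lambda_m^{\rm e}\le\mathsf E\Lambda^{\rm P}_m .$$
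Consequently,
$$P_K^{\rm f}\ \le\ P_K\ \le\ P_K^{\rm e}\ \le\ P_K^{\rm P}. \tag{16}$$

*Proof.* Lemma 2 gives $\mathsf E\Lambda_m^{\rm f}\le\mathsf E\Lambda_m\le\mathsf E\tilde\Lambda_m$. We next compare the carry-over system with the equilibrium chain.

Set $V_0=0$ and
$$V_{n+1}(y)=(y-K)^++\mathsf E\,V_n\big((\min(y,K)-1)^++T^{\rm e}\big). \tag{17}$$
Thus $V_n(y)$ is the expected loss of the equilibrium chain over $n$ services, given $Y_1=y$.

Each $V_n$ is convex with increments in $[0,1]$. Indeed, if this holds for $V_n$, it holds for $g(y)=\mathsf EV_n((y-1)^++T^{\rm e})$. The function $V_{n+1}$ equals $g$ up to $K$ and continues with slope one, so it has the same property.

We must check that Lemma 3 applies to the truncated queue. Fix $i$, and for $0\le j\le i$ put
$$R_j=\tilde T_{j+1}+\dots+\tilde T_i,\qquad C_j=\tilde L_j+R_j .$$
By (4),
$$C_0=R_0,\qquad C_j=\min\{K+R_j,\ \max(C_{j-1}-1,\ R_{j-1})\}.$$
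So $\tilde L_i=C_i$ is a nondecreasing function of $R_0,\dots,R_{i-1}$. These are counts in intervals ending at $i\ell$. Lemma 3 therefore applies to $W_i=(\tilde L_i-1)^+$ and $\tilde T_{i+1}$.

For $1\le i\le m$, define
$$\Phi_i=\mathsf E\big[\tilde\Lambda_{i-1}+V_{m-i+1}(\tilde Y_i)\big].$$
Then $\Phi_1=\mathsf E\Lambda_m^{\rm e}$ and $\Phi_m=\mathsf E\tilde\Lambda_m$. Let $T'$ be an independent copy of $T^{\rm e}$. For $i<m$, (17) and (10) give
$$\Phi_i=\mathsf E\big[\tilde\Lambda_i+V_{m-i}(W_i+T')\big]\ \ge\ \mathsf E\big[\tilde\Lambda_i+V_{m-i}(W_i+\tilde T_{i+1})\big]=\Phi_{i+1}.$$
Hence $\mathsf E\tilde\Lambda_m\le\mathsf E\Lambda_m^{\rm e}$.

Finally, define $V_n^{\rm P}$ by (17) with $T^{\rm P}$ in place of $T^{\rm e}$. These functions are also convex with bounded increments. Induction using (11) gives $V_n\le V_n^{\rm P}$. Therefore
$$\mathsf E\Lambda_m^{\rm e}=\mathsf EV_m(T^{\rm e})\le\mathsf EV_m^{\rm P}(T^{\rm P})=\mathsf E\Lambda_m^{\rm P}.$$
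Dividing by $m$ and letting $m\to\infty$ proves (16). ∎

In particular, let $\theta<1$ be the ratio of the input rate to the true ergodic capacity. The low SNR overflow formula of [9] is then an upper bound at every SNR, for all the channels in Proposition 1.

## VI. Numerical Results

Consider a gamma block service of shape two, the low SNR model of two-branch Rayleigh diversity. Take $\nu=2$ and $\ell=1$, so that $\theta=1/2$. The three chains are evaluated by (7).

The true queue can also be solved in this case, because the block boundaries are every second point of a unit Poisson process. By (5), $\varphi_k=\Pr\{Q>2k+1\}$, where $Q$ is the stationary number in an $M/D/2$ queue with unit arrival rate and unit service time. The classical solution [23] gives
$$\sum_{n\ge0}\Pr\{Q\le n\}z^n=\frac{z+z_0}{(1+z_0)(1-z^2e^{1-z})},\qquad z_0=e^{-(1+z_0)/2}\approx0.47767 .$$

| $k$ | Fresh $\varphi_k^{\rm f}$ | True $\varphi_k$ | Equilibrium $\varphi_k^{\rm e}$ | Poisson $\varphi_k^{\rm P}$ |
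|---|---|---|---|---|
| 0 | 0.284 | 0.323 | 0.500 | 0.500 |
| 1 | 0.0266 | 0.0391 | 0.0939 | 0.176 |
| 2 | 0.0015 | 0.0033 | 0.0124 | 0.0530 |

The rows are ordered as in (12). At this moderate load, the fresh chain is the closer of the two bounds. By Theorem 3, its ratio to the true mean delay tends to zero as the load approaches one.

## VII. Conclusion

Within the model of Section II and with an infinite buffer, memoryless block service is necessary for the packet queue to be Markov. For Rayleigh fading at positive SNR, no finite extension of the state repairs this. For IFR channels the $D/G/1$ chain still gives guaranteed answers: it bounds queue tails and overflow from below when each packet starts with a fresh block, and from above when each packet starts in equilibrium. The proofs rely on independent blocks, and the upper bound loses a logarithmic factor in mean delay near capacity at high SNR. Comparable bounds for correlated blocks are not addressed here.

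## Appendix A: Proof of Theorem 1

The proof combines the rank criterion for functions of Markov chains [24] with the divided-difference (Loewner) criterion for rational functions [25].

For a finite word $u$ of nonnegative integers, let $|u|$ be the sum of its letters. Let $p(u)$ be the probability that the renewal process $(S_n)_{n\ge1}$ has counts $u$ in its first cells of length $\ell$. Write $0^r$ for a word of $r$ zeros.

*A. A long service time refreshes the channel*

On the event $T_1=k$, the first packet uses $\ell-S_k$ nats of its last block. We claim that this amount tends to zero in conditional probability as $k\to\infty$.

Fix $0<\varepsilon<\ell$. If $S_k\le\ell-\varepsilon$, at least half of the summands are at most $2\ell/k$. Exchangeability gives
$$F^{*k}(\ell-\varepsilon)\le2F(2\ell/k)\,F^{*(k-1)}(\ell-\varepsilon).$$
On the other hand,
$$\Pr\{T_1=k\}\ge\bar F(\ell)F^{*k}(\ell)\ge\bar F(\ell)F(\varepsilon)F^{*(k-1)}(\ell-\varepsilon)>0 .$$
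The ratio of the two bounds tends to zero, which proves the claim.

If $a$ nats of a block have been used, the rest has density $f(a+\cdot)/\bar F(a)$. This tends to $f$ in $L^1$ as $a\to0$. Hence, given $T_1=k$, the law of the unused part of the last block tends to $F$ in total variation.

*B. A rank bound*

Fix $n,m\ge1$. Choose words $u_0,\dots,u_d$ of length $n$ and $v_0,\dots,v_d$ of length $m$. For a large integer $h$, let $E_{ii'}$ be the event that the service times begin with
$$h-|u_i|,\quad u_i,\quad 0^r,\quad v_{i'} .$$
For large $h$, the buffer never empties along these words. On all these events,
$$(L_{n+1},\dots,L_{n+r+1})=(h-n,\dots,h-n-r).$$
By (4), service times and queue lengths determine each other. So the queue path up to departure $n+r+1$ depends only on $i$, and the later path depends only on $i'$.

Condition on $J_{n+r+1}$ and use the Markov property. It follows that $\Pr\{E_{ii'}\}$ is a sum of $d$ products, each of a function of $i$ and a function of $i'$. The matrix of these probabilities is therefore singular.

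Divide row $i$ by $\Pr\{T_1=h-|u_i|\}$ and let $h\to\infty$. By part A, the entries tend to $p(u_i0^rv_{i'})$. Thus the kernel $p(u0^rv)$, on words of lengths $n$ and $m$, has rank at most $d$.

*C. Passing to Laplace transforms*

For $\alpha,\beta>0$, set $z=1/\hat F_0(\alpha)$ and $y=1/\hat F_0(\beta)$, and define
$$\mathcal G_{n,m}(\alpha,\beta)=\sum_{u,v}z^{|u|}y^{|v|}\,p(u0^rv).$$
The sum converges because $F(0)=0$ gives the renewal counts all exponential moments. By multilinearity of determinants, this kernel also has rank at most $d$.

Put $U_z=\sum_{k\ge0}z^kF^{*k}$. The measure $e^{-\alpha x}U_z(dx)$ is the renewal measure of the probability density $ze^{-\alpha x}f(x)$. Let $m_\alpha$ be the mean of this density. For bounded continuous $g$, the key renewal theorem [22] gives
$$e^{-\alpha t}\int_{[0,t]}g(t-x)\,U_z(dx)\ \longrightarrow\ \frac1{m_\alpha}\int_0^\infty e^{-\alpha a}g(a)\,da, \tag{18}$$
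and the left side is bounded in $t$.

Let $\zeta(t,b)$ be the expectation of $y$ raised to the number of points in $(0,t]$, given that the first point is at $b$. It equals $1$ for $b>t$. For $b\le t$,
$$\zeta(t,b)=y\int_{[0,t-b]}\bar F(t-b-x)\,U_y(dx).$$
By (18), $e^{-\beta t}\zeta(t,b)$ is uniformly bounded and tends to $C_\beta e^{-\beta b}$, with $C_\beta>0$.

Decomposing at the last point before $n\ell$, including the origin as a possible last point, gives
$$\mathcal G_{n,m}(\alpha,\beta)=\int_{[0,n\ell]}U_z(dx)\int_0^\infty f(n\ell-x+r\ell+b)\,\zeta(m\ell,b)\,db .$$
Multiply by $e^{-\beta m\ell}$ and let $m\to\infty$. Then multiply by $e^{-\alpha n\ell}$ and let $n\to\infty$, using (18) with $g(a)=\int_0^\infty e^{-\beta b}f(a+r\ell+b)\,db$. Up to the positive factor $C_\beta/m_\alpha$, the limit is
$$\int_0^\infty\!\!\int_0^\infty e^{-\alpha a-\beta b}f(a+b+r\ell)\,da\,db=\frac{\hat F_r(\beta)-\hat F_r(\alpha)}{\alpha-\beta}. \tag{19}$$
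Scaling rows and columns and taking limits preserve vanishing minors. So the kernel (19) has rank at most $d$.

*D. Rationality and its consequences*

Take distinct $\alpha_0,\dots,\alpha_d>0$. The corresponding rows of (19) satisfy a nontrivial linear relation, with coefficients $c_i$. Solving it gives
$$\hat F_r(\beta)=\sum_{i=0}^d\frac{c_i\hat F_r(\alpha_i)}{\alpha_i-\beta}\Bigg/\sum_{i=0}^d\frac{c_i}{\alpha_i-\beta}.$$
The denominator is not identically zero. Clearing fractions gives a ratio of polynomials of degree at most $d$.

For part 1, take $d=1$ and $r=0$. The conditions $\hat F_0(0)=1$, $\hat F_0(\infty)=0$ and $\hat F_0'(0)=-\nu$ force $\hat F_0(\beta)=1/(1+\nu\beta)$. The converse is the memoryless argument of [9].

For part 2, $\hat F_r$ is entire. If it were rational, it would be a polynomial. This is impossible, since it is positive on $(0,\infty)$ and tends to zero there.

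For part 3, the transform $(1+\nu\beta/m)^{-m}$ is rational only for integer $m$, and then has degree $m$. Conversely, for integer $m$ each block service is a sum of $m$ i.i.d. exponential stages. Let $J_j$ be the stage in progress at the $j$-th departure. The next packet starts in that stage if $L_j>0$, and in the first stage otherwise. Thus $(L_j,J_j)$ is Markov. ∎

## Appendix B: Proof of Theorem 3

*A. The limits near capacity*

We use Kingman's moment argument [26]. The increments in (5) are bounded above and have negative mean, so $M$ has finite moments. It has the law of $(M+\ell-s)^+$, with $s$ independent of $M$ and of law $F$. Put $I=(s-M-\ell)^+$. Comparing first and second moments gives
$$\mathsf EI=\nu-\ell,\qquad2(\nu-\ell)\,\mathsf EM=\operatorname{Var}s+(\nu-\ell)^2-\mathsf EI^2 .$$

We have $\mathsf E(s-x)^+\le C\bar F(x)$ for all $x\ge0$ and some constant $C$. For IFR laws one may take $C=\nu$, and such a constant also exists for the mixtures in Remark 3. Therefore
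$$\mathsf EI^2=2\int_0^\infty\mathsf E(I-x)^+\,dx\le2C\,\mathsf EI\to0 .$$
By (5), $L$ has the law of $\lceil M/\ell\rceil$. Hence
$$(1-\theta)\,\mathsf EL\to\frac{\operatorname{Var}s}{2\nu^2}.$$

Let $H=\sum_{k\ge1}F^{*k}$ be the renewal function. By (6),
$$\mathsf E[T^{\rm e}(T^{\rm e}-1)]=\frac2\nu\sum_{k\ge1}\mathsf E(\ell-S_k)^+=\frac2\nu\int_0^\ell H(x)\,dx .$$
Also $\mathsf E[T^{\rm P}(T^{\rm P}-1)]=\theta^2$. Substituting these in (9) proves (14).

If $F$ is IFR and not exponential, (3) gives
$$H(\nu)<\sum_{k\ge1}(F_e*F^{*(k-1)})(\nu)=1 .$$
Since $\mathsf ET^{\rm f}=H(\ell)\le H(\nu)$, formula (9) shows that $\mathsf EL^{\rm f}$ stays bounded.

*B. Low SNR*

The factors in (14) are invariant under scaling. We may thus take $s=\rho^{-1}\ln(1+\rho X)$, with $X$ standard exponential. From $s=X-\rho X^2/2+O(\rho^2X^3)$,
$$\nu=1-\rho+O(\rho^2),\qquad\operatorname{Var}s=1-4\rho+O(\rho^2).$$

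Uniformly on $[0,2]$, the density is $f_0+\rho f_1+O(\rho^2)$, where $f_0(x)=e^{-x}$ and $f_1(x)=e^{-x}(x-x^2/2)$. The series $\sum_kf^{*k}$ converges factorially on this interval, so it can be expanded term by term. Its zeroth-order term is $1$. Its first-order coefficient has Laplace transform
$$\frac{\hat f_1(\alpha)}{(1-\hat f_0(\alpha))^2}=\frac1{\alpha(1+\alpha)} .$$
Therefore $H(x)=x+\rho(x-1+e^{-x})+O(\rho^2)$, and
$$2\int_0^\nu H(x)\,dx=1-(1+2e^{-1})\rho+O(\rho^2).$$
Substitution in (14) gives both low SNR expansions.

*C. High SNR*

Now take $s=\ln(1+\rho X)$. By dominated convergence, $s-\ln\rho\to\ln X$ in $L^2$. Hence $\nu\sim\ln\rho$ and $\operatorname{Var}s\to\pi^2/6$. Since $\mathsf E\ln X=-\gamma_0$,
$$\mathsf E(\nu-s)^+=\mathsf E(s-\nu)^+\to\mathsf E(\ln X+\gamma_0)^+=\int_{e^{-\gamma_0}}^\infty e^{-x}\frac{dx}{x}.$$

For the remaining terms, use $x^+\le2e^{x/2}$, $\nu\le\ln(1+\rho)$ and $\mathsf Ee^{-s/2}\le\sqrt{\pi/\rho}$. These give
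$$\sum_{k\ge2}\mathsf E(\nu-S_k)^+\le2\sqrt{1+\rho}\,\sum_{k\ge2}(\pi/\rho)^{k/2}\to0 .$$
Substitution in (14) completes the proof. ∎
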